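# A Short Proof of Sampling Bias Removal under Balanced Polling

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dwivedi and Borkar state that a networked stochastic approximation with bounded iterates tracks the synchronous o.d.e. if each edge indexes its step size by its own polling count. As printed, this is false, even for i.i.d. polling and decreasing step sizes. We give a short proof of the corrected statement. It restores the balance condition from Borkar's correction note. If Markov noise is present, it also requires polls independent of that noise, and either aperiodic noise or constant polling probabilities with eventually nonincreasing steps. The core of the proof is one summation by parts. We also prove their reputation theorem directly and without balance, provided the projection never sets the best expert's weight to zero.**

## I. Introduction

When processors poll one another at unequal rates, a common step size gives extra weight to frequently used edges. Dwivedi and Borkar [5] let every edge run through the step size schedule at its own pace. Their main result, Theorem 1 of [5], says that this recovers the ordinary differential equation (o.d.e.) of the synchronous algorithm. For its proof they refer to Borkar's work on asynchronous iterations [3].

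The closest later treatment is by Yu, Wan and Sutton [10], [11]. Following [3], they regard the relative step sizes as points of a weakly compact function space. They then extract limits of these and of the interpolated iterates, and identify the resulting nonautonomous o.d.e. Markov noise needs a further argument, usually through occupation measures ([4], Chapter 6) or the Poisson equation [2]. We compare the iterates directly with the desired o.d.e. and need none of these constructions. The only tools are martingale convergence, Dini's theorem, convergence of finite aperiodic chains and Gronwall's inequality.

The printed theorem cannot be proved, because it is false. It omits a hypothesis introduced in the correction note to [3], and it allows the polls to resonate with the Markov noise. We prove its full conclusion after repairing these two points, and show that neither repair can be dropped. For i.i.d. polling independent of the noise, with the schedules used in the experiments of [5], both repairs hold automatically.

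Section II contains the theorem and its proof, and Section III treats the reputation system. Counterexamples are in Section IV, remarks in Section V and a summary in Section VI.

## II. Removing Sampling Bias

Take a graph on $d$ nodes, where node $i$ has neighbor set $\mathcal N(i)$. An *edge* is an ordered pair $e=(i,j)$ with $j\in\mathcal N(i)$, and $D$ is the number of edges. Let $\xi_e(n)\in\{0,1\}$ indicate that $i$ polls $j$ at time $n$, and put

$$\nu(e,n):=\sum_{k=0}^n\xi_e(k),\qquad \alpha_e(n):=a(\nu(e,n))\,\xi_e(n).$$

Write $h_e$ and $M_e$ for the scalar drift $h_{ij}$ and the scalar noise $M_i$, each multiplied by the $i$th unit vector of $\mathbb R^d$. The algorithm of [5] is

$$x(n+1)=x(n)+\sum_e\alpha_e(n)\big[h_e(x(n),Y(n))+M_e(n+1)\big].\tag{1}$$

Let $\mathcal F_n:=\sigma(x(k),M(k),Y(k),\xi(k),\,k\le n)$ and $A(n):=\sum_{k=0}^na(k)$. We keep the following assumptions of [5].

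- $Y(n)$ lies in a finite set, and $\Pr(Y(n+1)=y\mid\mathcal F_n)=p_{x(n)}(y|Y(n))$. Both $p_x$ and $h_e(x,y)$ are Lipschitz in $x$.
- $E[M(n+1)|\mathcal F_n]=0$ and $E[\|M(n+1)\|^2|\mathcal F_n]\le K(1+\|x(n)\|^2)$.
- The steps $a(n)$ are positive and, for some $\delta>0$,

$$\sum_na(n)=\infty,\qquad\sum_na(n)^2<\infty,\tag{2}$$

$$\sup_n\|x(n)\|<\infty\quad\text{a.s.},\tag{3}$$

$$\liminf_n\nu(e,n)/n\ge\delta\quad\text{a.s. for all }e,\tag{4}$$

$$A(\lfloor cn\rfloor)/A(n)\to1\quad\text{for all }c\in(0,1).\tag{5}$$

We do not need their further assumption that $\sup_n a(\lfloor cn\rfloor)/a(n)<\infty$. Two points left implicit in [5] must be made precise.

- Independence of the polls means that the vector $\xi(n)$ is independent of $\mathcal H_n:=\mathcal F_{n-1}\vee\sigma(x(n),M(n),Y(n))$. Its law may vary with $n$, and its components may be dependent.
- The drift $\bar h_e(x)$ in the o.d.e. is the mean of $h_e(x,\cdot)$ under a stationary law of $p_x$. We take it to be independent of the choice of that law, and locally Lipschitz. This is automatic when the stationary law is unique for each $x$, by Cramer's rule.

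The target o.d.e. is

$$\dot z=\sum_e\bar h_e(z).\tag{6}$$

Its right side has at most linear growth, so it defines a flow $\Phi_t$.

Define the edge clocks, the mean step and the mean clock by

$$\tau_e(n):=\sum_{k<n}\alpha_e(k),\qquad\gamma(n):=\frac1D\sum_e\alpha_e(n),\qquad t(n):=\sum_{k<n}\gamma(k).$$

The nonzero steps of any edge are $a(1),a(2),\dots$, in that order. Hence

$$\sum_n\alpha_e(n)^2\le\sum_na(n)^2<\infty,\qquad\sum_n\gamma(n)^2<\infty.\tag{7}$$

For the same reason $\tau_e(n)=A(\nu(e,n-1))-a(0)$. Eventually $\delta n/2\le\nu(e,n-1)\le n$, so (5) gives

$$\tau_e(n)/A(n)\to1,\qquad t(n)/A(n)\to1\quad\text{a.s.}\tag{8}$$

Let $N(n,s):=\min\{m:t(m)\ge t(n)+s\}$. The two additional hypotheses are as follows.

**(B)** *Balance.* For every edge $e$ and every $s>0$, the increment $\tau_e(N(n,s))-\tau_e(n)$ converges a.s. as $n\to\infty$.

**(P)** *No periodic resonance.* At least one of the following holds:

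1) The recurrent classes of every $p_x$ are aperiodic. This includes the case of no Markov noise.
2) Each $E[\xi_e(n)]$ is constant in $n$, and $a(n)$ is eventually nonincreasing.

**Remark 1** Condition (B) does not prescribe the limits or require them to agree. The correction note to [3], as restated in Section 2.2 of [10], requires the pairwise ratios of these increments to converge. That implies (B), since the $D$ increments add up to $Ds+o(1)$.

Write $W(n,T):=\{m\ge n:t(m)-t(n)\le T\}$.

**Theorem 1** Under the assumptions above, including (B) and (P), the iteration (1) a.s. tracks (6). That is, a.s., for every $T>0$,

$$\max_{m\in W(n,T)}\big\|x(m)-\Phi_{t(m)-t(n)}(x(n))\big\|\to0\quad\text{as }n\to\infty.\tag{9}$$

**Proof** Call a sequence $u(n)$ *negligible* if

$$\max_{m\in W(n,T)}\Big\|\sum_{k=n}^{m-1}u(k)\Big\|\to0\quad\text{for every }T,$$

and write $u\sim v$ if $u-v$ is negligible. Negligible sequences form a vector space, and the terms of a convergent series are negligible. Since $0\le\alpha_e\le D\gamma$ and $\alpha_e(n)\to0$, for each fixed $l\ge0$ we have

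$$\sum_{k=n}^{m-1}\alpha_e(k+l)\le DT+o(1)\quad\text{uniformly in }m\in W(n,T).\tag{10}$$

We use the martingale convergence theorem in its local form: a series of martingale differences converges a.s. if the sum of their conditional variances is a.s. finite. Only countably many null sets are discarded below.

*Step 1: $\alpha_e\sim\gamma$.* Fix a rational $s>0$ and let $c$ be the limit in (B). Since $\gamma(n)\to0$, we have $t(N(n,s))-t(n)\to s$. Along the sequence $n_0=0$, $n_{k+1}=N(n_k,s)$, averaging the increments gives $\tau_e(n_k)/k\to c$ and $t(n_k)/k\to s$. By (8), $c=s$. So the sum of $\alpha_e-\gamma$ over the block $[n,N(n,s))$ tends to zero.

For $m\in W(n,T)$, the interval $[n,m)$ consists of at most $T/s$ successive blocks and a remainder on which $\gamma$ sums to less than $s$. As $|\alpha_e-\gamma|\le D\gamma$, the sum of $\alpha_e-\gamma$ over $[n,m)$ has absolute value at most $Ds+o(1)$, uniformly in $m$. Let $s\downarrow0$.

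*Step 2: the noise is negligible.* We claim that

$$x(n+1)=x(n)+\sum_e\alpha_e(n)\bar h_e(x(n))+r(n),\qquad r\sim0.\tag{11}$$

By (3) and (7), each martingale series $\sum_n\alpha_e(n)M_e(n+1)$ converges. In particular $x(n+1)-x(n)\to0$. Without Markov noise, (11) is now proved.

For the Markov noise, fix $e$ and write $\alpha=\alpha_e$. For a function $g(x,y)$ continuous in $x$, put

$$g_n:=g(x(n),Y(n)),\qquad Pg(x,y):=\sum_{y'}p_x(y'|y)\,g(x,y').$$

For each fixed $l\ge0$, as sequences in $n$,

$$\begin{aligned}\alpha(n+l)\,g_n&\sim\alpha(n+l+1)\,g_{n+1}\\&\sim\alpha(n+l+1)\,g(x(n),Y(n+1))\\&\sim\alpha(n+l+1)\,(Pg)_n.\end{aligned}\tag{12}$$

The first difference telescopes, and $\alpha(n+l)g_n\to0$. The second is negligible by (10), because $x(n+1)-x(n)\to0$ and $g$ is uniformly continuous on bounded sets. For the third, enlarge $\mathcal F_n$ by all future polls. These are independent of $\mathcal H_{n+1}$, so the conditional law of $Y(n+1)$ is unchanged, while every $\alpha(k)$ becomes measurable. The third difference is then a martingale difference, and its series converges by (3) and (7).

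Under (P1), set $R:=P$. Under (P2), set $R:=(I+P)/2$. In either case

$$\alpha(n+l)\,g_n\sim\alpha(n+l+1)\,(Rg)_n.\tag{13}$$

Under (P1) this is (12). Under (P2), let $q:=E[\xi_e(n)]$ and $b(n):=a(\nu(e,n-1)+1)$, so that $\alpha(n)=b(n)\xi_e(n)$. Then

$$\alpha(n+l)g_n\sim q\,b(n+l)g_n\sim q\,b(n+l+1)g_n\sim\alpha(n+l+1)g_n.$$

The outer relations come from martingale series for the filtration $\{\mathcal H_n\}$. These converge by (3) and because $E\sum_nq\,b(n)^2=E\sum_n\alpha(n)^2<\infty$. The middle relation holds because $b$ is positive and eventually nonincreasing, so $\sum_n|b(n+1)-b(n)|<\infty$. Averaging with (12) gives (13).

Now take $g:=h_e-\bar h_e$. Applying (13) successively to $g,Rg,R^2g,\dots$ gives

$$\alpha(n)\,g_n\sim\alpha(n+l)\,(R^lg)_n\quad\text{for every }l.$$

For each $x$, the stochastic matrix defining $R$ has aperiodic recurrent classes and the same stationary laws as $p_x$. All these laws give $g(x,\cdot)$ mean zero. So the continuous functions $x\mapsto\max_y\|R^lg(x,y)\|$ decrease to zero as $l\to\infty$. By (3) and Dini's theorem, $\eta_l:=\sup_n\|(R^lg)_n\|\to0$. By (10),

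$$\limsup_n\max_{m\in W(n,T)}\Big\|\sum_{k=n}^{m-1}\alpha(k)g_k\Big\|\le DT\eta_l.$$

Letting $l\to\infty$ proves (11).

*Step 3: summation by parts.* Fix $T$, and put $z_k:=\Phi_{t(k)-t(n)}(x(n))$ for $k\in W(n,T)$. By (3), one ball contains all the iterates and all solutions of (6) of duration $T$ that start from them. Let $L$ bound the norm and the Lipschitz constant of every $\bar h_e$ on this ball. Then

$$\|z_{k+1}-z_k\|\le DL\gamma(k),\qquad z_{k+1}=z_k+\gamma(k)\sum_e\bar h_e(z_k)+\rho_k,$$

with $\|\rho_k\|\le D^2L^2\gamma(k)^2$. Subtract this from (11) and sum over $n\le k<m$, where $m\in W(n,T)$:

$$\begin{aligned}x(m)-z_m={}&\sum_{k,e}\alpha_e(k)\big[\bar h_e(x(k))-\bar h_e(z_k)\big]\\&+\sum_{k,e}\big(\alpha_e(k)-\gamma(k)\big)\bar h_e(z_k)+\sum_k\big(r(k)-\rho_k\big).\end{aligned}$$

The last sum tends to zero uniformly in $m$, by (7) and Step 2. In the middle sum, fix $e$ and put $U_k:=\sum_{j=n}^{k-1}(\alpha_e(j)-\gamma(j))$. The contribution of $e$ equals

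$$U_m\bar h_e(z_m)-\sum_{k=n}^{m-1}U_{k+1}\big[\bar h_e(z_{k+1})-\bar h_e(z_k)\big].$$

Its norm is at most $(L+DL^2T)\max_{k\in W(n,T)}|U_k|$, which tends to zero by Step 1. Hence there are $\epsilon_n\to0$ such that

$$\|x(m)-z_m\|\le\epsilon_n+DL\sum_{k=n}^{m-1}\gamma(k)\|x(k)-z_k\|,\qquad m\in W(n,T).$$

The discrete Gronwall inequality gives $\|x(m)-z_m\|\le\epsilon_n\exp(DLT)$, which proves (9). □

## III. A Reputation System

The application in [5], adapted from [9], rates $d$ experts by a probability vector $p_n$. At time $n$ the experts in a set $E_n$ are active, and expert $i$ has score $w_n^i\in[0,1]$. Define $\nu(i,n)$, $\alpha_i(n)$ and $\tau_i(n)$ as before, with $\xi_i(n):=I\{i\in E_n\}$. Put

$$u_i(n):=\alpha_i(n)w_n^i,\qquad\bar u(n):=\sum_jp_n^ju_j(n).$$

With $\Gamma$ the projection onto the probability simplex, the update is

$$p_{n+1}=\Gamma\Big(\big(p_n^i[1+u_i(n)-\bar u(n)]\big)_{i\le d}\Big).\tag{14}$$

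Assume (2), (4) and (5), with experts in place of edges. Assume also that $w_n^i$ has constant conditional mean $z_i$ given the past and $E_n$, as it does for i.i.d. scores independent of participation. Let $z_1>z_i$ for all $i\ne1$.

Theorem 2 of [5] derives convergence from the replicator o.d.e. The following argument needs no o.d.e., no balance and no independence of the sets $E_n$.

**Theorem 2** Under these assumptions, $p_n^1\to1$ a.s. on the event that $p_n^1>0$ for all $n$. This event is certain if $p_0^1>0$ and all $a(n)\le1$.

**Proof** The coordinates of the argument of $\Gamma$ sum to one. If all $\alpha_j(n)\le1$, then

$$1+u_i(n)-\bar u(n)\ge1-\sum_{j\ne i}p_n^j=p_n^i.$$

In that case $\Gamma$ has no effect, and $p_{n+1}$ has the same support as $p_n$. This proves the second assertion.

From some time $n_0$ on, all $\alpha_j(n)\le1/2$. Coordinates that vanish at $n_0$ stay zero. For any other $i\ne1$, take logarithms in (14), using (7) and $|\log(1+v)-v|\le v^2$ for $|v|\le1/2$. The common term $\bar u$ cancels, leaving

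$$\log\frac{p_n^i}{p_n^1}=\sum_{k<n}\big(u_i(k)-u_1(k)\big)+O(1)=z_i\tau_i(n)-z_1\tau_1(n)+O(1).$$

The second equality holds because the martingale series $\sum_k\alpha_j(k)(w_k^j-z_j)$ converge. By (8), the right side is $(z_i-z_1+o(1))A(n)$, which tends to $-\infty$. Thus $p_n^i\to0$. □

The positivity proviso is needed. If $p_0=(\frac12,\frac12)$, $E_0=\{2\}$ and $a(1)w_0^2=2$, then $p_n=(0,1)$ for all $n\ge1$.

## IV. Counterexamples

Let $e=(1,2)$ and $f=(1,3)$ be edges, and suppose there is no noise. Take $h_{12}(x)=1-x_1$ and $h_{13}(x)=-1-x_1$. Give any other edge of node 1 zero drift, and let $h_{ij}(x)=-x_i$ for $i\ne1$.

Once the steps are small, $x_1(n+1)$ is a convex combination of $x_1(n)$, $1$ and $-1$, and the other coordinates do not grow in absolute value. So (3) holds. The o.d.e. has $\dot z_1=-2z_1$, so tracking forces $x_1(n)\to0$. On the other hand,

$$\alpha_e(n)-\alpha_f(n)=x_1(n+1)-x_1(n)+\big(\alpha_e(n)+\alpha_f(n)\big)x_1(n).$$

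By (10), therefore,

$$x_1(n)\to0\quad\Longrightarrow\quad\alpha_e\sim\alpha_f.\tag{15}$$

In Cases 1 and 2 the graph is the path 2–1–3, and every edge except $f$ is always polled. The origin is then globally exponentially stable for (6). Both cases satisfy (P) and every hypothesis printed in [5].

**Case 1** (I.i.d. polling and decreasing steps.) Poll $f$ independently with probability $\exp(-\pi)$. Let $a(0)=4$ and

$$a(n)=\frac{2+\cos\log n}{n},\qquad n\ge1.$$

This sequence is decreasing, and $1/n\le a(n)\le3/n$. Comparison with the integral gives $A(n)=2\log n+\sin\log n+C+o(1)$. So all the step size conditions of [5] hold. By the strong law, $\log\nu(f,n)=\log n-\pi+o(1)$ a.s., and hence

$$\tau_e(n)-\tau_f(n)=2\pi+2\sin\log n+o(1),\qquad t(n)=2\log n+O(1).$$

As $\log n$ runs from $2\pi k$ to $2\pi k+\pi/2$, the difference $\tau_e-\tau_f$ gains $2+o(1)$, while $t$ gains a bounded amount. Thus $\alpha_e\not\sim\alpha_f$. By (15), the iterates a.s. fail to converge to the origin.

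**Case 2** (Harmonic steps.) Let $a(n)=1/(n+1)$, and poll $f$ exactly when $4^k\le n<2\cdot4^k$ for some $k\ge0$. Deterministic polls are independent, and $\nu(f,n)\ge n/4$. Over $[2\cdot4^k,4^{k+1})$ the clock $\tau_f$ stands still, while every other clock gains $\log2+o(1)$. Again (15) rules out convergence to the origin.

**Case 3** (Resonance.) Take two nodes that poll each other exactly when $Y(n)=1$, where $Y(n)=(-1)^n$. Let $a(n)=1/(n+1)$, $M=0$ and $h_{ij}(x,y)=y-x_i$. The two clocks coincide, so (B) holds, as does every other assumption except (P). The o.d.e. is $\dot z=-z$, yet $x_i(n)\to1$.

If the $Y(n)$ are instead i.i.d. fair signs, then (P) holds and the polls are i.i.d. in time, but again $x_i(n)\to1$. So independence of the polls from the noise cannot be dropped either.

## V. Remarks

1) Condition (B) holds whenever $\tau_e(n)-A(n)$ converges a.s. for every $e$. Then $t(n)-A(n)$ converges too, so the time scale in (9) is asymptotically the usual one. There are two common instances.

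   - Suppose $na(n)\to0$, as for steps of order $1/(n\log n)$. Then (4) suffices, since $\sum_{\delta n/2\le k\le n}a(k)\to0$.
   - Suppose $\sum_{n\ge1}|a(n)-\kappa/n|<\infty$ and each $\nu(e,n)/n$ converges a.s. Then the claim follows from (4) and $A(n)=\kappa\log n+C+o(1)$.

   In particular, i.i.d. polling with either schedule considered in [5], namely $1/n$ or $1/(\lfloor n/\kappa\rfloor+1)$, satisfies both (B) and (P2).

2) If all edges belong to one polling node, (B) is also necessary for tracking to hold for all admissible drifts. Indeed, (15) then gives $\alpha_e\sim\alpha_f$ for all pairs, hence $\alpha_e\sim\gamma$, hence (B). We do not claim that (P) is the weakest way to exclude resonance.

3) Property (9) makes the interpolated iterates a bounded asymptotic pseudotrajectory of (6). The limit set of such a trajectory is compact, connected, invariant and internally chain transitive [1]. In particular, the iterates converge to a globally asymptotically stable equilibrium when there is one.

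4) Without Markov noise, the proof uses only that the polls are adapted. With one edge per node it gives the delay-free tracking result of [3]. The factor $1/d$ in that o.d.e. comes from measuring time by the sum of the clocks rather than their mean.

5) Several ingredients are borrowed. Negligibility is the Kushner–Clark condition [7]. The identification $c=s$ in Step 1 is a discrete form of Borkar's L'Hôpital argument [3]. Freezing the iterate while the chain mixes is a standard averaging device [8]. Passing to the lazy chain is also standard, as is summation by parts followed by Gronwall's inequality. The logarithmic ratio in Section III is the usual quotient argument for replicator dynamics [6].

## VI. Conclusions

The printed assumptions of [5] make the ratios of the edge clocks tend to one. This is enough for the reputation scheme to find the best expert, as long as that expert's weight stays positive. Tracking a general o.d.e. depends on the increments of the clocks over bounded time windows, and those assumptions do not control the increments.

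Under (B) and (P), with polls independent of the noise, two observations make the proof short. The clock discrepancies are summed against the o.d.e. solution, which has bounded variation, so no limit of relative step sizes has to be constructed. The Markov noise is removed by the shift relation (13), so no Poisson equation or occupation measure is needed. Communication delays, treated in [3], and criteria for (3), treated in [10] and [11], are outside the scope of both [5] and this note.
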